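# Approximating Nonlinear Controllers through an Uncertain Actuator via Linear Dynamic Sliding Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order sliding mode control of a stabilizable single-input linear plant through an uncertain linear actuator, using a pure sign function and a stable, linear, time-invariant dynamic sliding manifold. We prove that this structure is universal. Take any locally Lipschitz dynamic controller that uniformly drives a compact set into its interior. Then one suitably initialized manifold reproduces its trajectories on successive time windows, and its worst-case accuracy for all later times, up to any tolerance and for every Filippov solution. The actuator ranges over a compact set with known relative degree $r\ge2$ and known sign of the high-frequency gain, and its zeros are arbitrary. The matched disturbance must have $r+1$ bounded derivatives. The switching gain must exceed 200 times the largest gap between the commanded and the effective input under the given controller. In particular, even stable non-minimum-phase actuators impose no positive lower bound on the chattering amplitude of an integrator. This is an existence result, and the manifolds have high order.

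## I. Introduction

Sliding mode control (SMC) rejects matched disturbances by switching [1]. With an actuator of relative degree two or more in the loop, the switching causes a sustained oscillation known as chattering [2]. Most remedies change the controller, by smoothing the sign function [3], raising the order of the sliding mode [4] or adding an observer [5].

One can instead keep the switching law and use a dynamic sliding manifold (DSM) [6], [7] or a compensating filter [8]. Nöther, Watermann and Reger [9] consider an integrator with a critically damped second-order actuator. By harmonic balance, they show that a first-order DSM can give a smaller chattering amplitude than the static manifold. This raises the question of what is lost when only the manifold may be changed.

It is classical that an external dither [10] or a self-generated oscillation [11] makes a relay act like a smooth static gain. It is also known that one nonlinear element with memory can emulate a network by time multiplexing. This has been done for discrete-time threshold recurrences [12], [13], and for delay systems with an externally timed input mask or modulated feedback gains [14], [15]. These constructions do not apply to a DSM. A DSM has no external clock, its poles and its sliding dynamics must be stable, and it sees the relay only through an uncertain actuator.

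In this paper we show that, for a sufficiently large switching gain, no accuracy is lost. Under the assumptions of Section II, a suitably initialized linear DSM approximates an arbitrary nonlinear dynamic controller, with a gain that does not depend on the tolerance. The chattering pattern itself keeps time, stores the controller state and evaluates the nonlinearities. The proof does not use harmonic balance. Besides time multiplexing, it borrows the space-time picture of delay systems [16], Amari's field equation [17], the approximation of flows by recurrent networks [18] and sets with distinct differences [19].

Section II states the problem. Section III analyzes switching patterns on a circle of phases. Section IV constructs the DSM and proves the main theorem. Section V gives examples, and Section VI concludes.

## II. Problem Statement

Consider the plant and actuator

$$\dot x=Ax+b(u+d),\qquad \dot\xi=A_{\rm a}\xi+b_{\rm a}u_{\rm a},\qquad u=c_{\rm a}\xi, \tag{1}$$

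with scalar command $u_{\rm a}$ and disturbance $d$. The pair $(A,b)$ is known and stabilizable, $b\neq0$, and $x$ is measured. The actuator state $\xi$, including its initial value, is unknown.

**Assumption 1.** The triple $(A_{\rm a},b_{\rm a},c_{\rm a})$ lies in a known compact set $\mathcal A$. All its members have the same relative degree $r\ge2$, and $c_{\rm a}A_{\rm a}^{r-1}b_{\rm a}=\varsigma\kappa$ with a common sign $\varsigma=\pm1$ and $0<\kappa_-\le\kappa\le\kappa_+$. The disturbance lies in the set $\mathcal D$ of functions with Lipschitz $r$-th derivative and $|d^{(j)}|\le D_j$ for $0\le j\le r+1$, where the $D_j$ are known.

Fix a row vector $c$ with $cb=1$. A DSM is given by

$$\dot z=Fz+Gx,\qquad \sigma=Hz+cx. \tag{2}$$

As in [9], we impose the reaching law $\dot\sigma=-K\operatorname{sign}\sigma$ on the nominal plant without actuator. This yields

$$u_{\rm a}=-cAx-H(Fz+Gx)-Kv,\qquad v\in\operatorname{Sign}\sigma. \tag{3}$$

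Here $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}0=[-1,1]$, so we work with Filippov solutions [20]. They exist for all $t\ge0$, and along them

$$u_{\rm a}=u+d-\dot\sigma-Kv. \tag{4}$$

We call a DSM *admissible* if $F$ is Hurwitz and the ideal sliding dynamics on $\sigma=0$ are asymptotically stable.

We compare (2), (3) with a *reference controller*

$$\dot\eta=\varphi_1(\eta,x,\dot x),\qquad u_{\rm a}=\varphi_2(\eta,x,\dot x) \tag{5}$$

of any finite order, with $\varphi_1,\varphi_2$ locally Lipschitz. Solutions $X=(x,\xi,\eta)$ of (1), (5) are called *reference solutions*.

**Assumption 2.** There are compact sets $\mathcal X$ and $\mathcal X'\subset\operatorname{int}\mathcal X$ and numbers $T_0,U>0$ such that, uniformly over $\mathcal A$ and $\mathcal D$, the reference solutions with $X(0)\in\mathcal X$ are bounded, lie in $\mathcal X'$ for $t\ge T_0$, and satisfy $|u_{\rm a}-u-d|\le U$.

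The worst-case accuracy $\alpha(T)$ of the reference controller is the supremum of $|x(t)|$ over these solutions and over $t\ge T$. We seek one admissible DSM that follows the reference solutions and attains $\alpha(T)$ up to a given tolerance.

## III. Chattering Analysis on the Phase Circle

A nearly periodic relay signal can be viewed as a function $V(t,\theta)$ of time and of a phase $\theta\in\mathbb T=\mathbb R/16\mathbb Z$. For the DSM of Section IV, this function will satisfy

$$\partial_tm=V-m,\qquad V\in\operatorname{Sign}(g*m+\iota+e),\qquad m(0)=m_0. \tag{6}$$

Here $*$ is convolution on $\mathbb T$ with Lebesgue measure, $\iota(t)$ is a scalar input and $e(t,\theta)$ is a small error. All functions are Borel measurable, and $\bar V(t)$ is the mean of $V(t,\cdot)$.

A *network* is a pair of finite sums

$$\Psi(\zeta,\iota)=\sum_if_iN_i,\qquad \Theta(\zeta,\iota)=\sum_ih_iN_i,\qquad N_i=(w_i^\top\zeta+o_i-\iota)_+,$$

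where $\zeta,f_i,w_i$ are vectors of equal dimension and $h_i,o_i$ are scalars.

Throughout, $\mu$ is a large parameter. A quantity is *polynomial* if it is bounded by a fixed power of $\mu$. Parameters are *successively large powers* of $\mu$ if each exponent is chosen sufficiently large in terms of the previous ones.

**Lemma 1.** *Consider a network with a fixed number of terms and weights bounded independently of $\mu$. Suppose that $|\Theta|\le1/200$ for $|\zeta|,|\iota|\le R$. For large $\mu$ there is a real trigonometric polynomial $g$ with zero mean, polynomial degree and polynomial coefficients, and for each $|\zeta_0|\le R$ there is an $m_0$ with $|m_0|\le1$, such that the following holds.*

*For every solution of (6), on any time interval starting at $0$, with $|\iota|\le R$ and $|e|\le\mu^{-2}$, there are Lipschitz functions $\zeta,q$ with $\zeta(0)=\Psi(\zeta_0,0)$ such that, as long as $|\zeta|<R$,*

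$$\dot\zeta=\Psi(\zeta,\iota)-\zeta+O(\mu^{-2}),\qquad \bar V=\Theta(\zeta,\iota)-\dot q+O(\mu^{-2}),\qquad |q|,|\dot q|\le1. \tag{7}$$

*The implied constants do not depend on the solution or on time.*

*Proof.* Repeat each term $\lceil\mu^2\rceil$ times and divide its outer weights accordingly. There are then $n=O(\mu^2)$ terms, and $f_i,h_i=O(\mu^{-2})$. Let $\Lambda,l,L,M$ be successively large powers of $\mu$.

It suffices to find a piecewise constant $g$ with zero mean and polynomial total variation that works for $|e|\le2\mu^{-2}$. Indeed, a Fejér mean of polynomial degree is within $\mu^{-2}$ of such a $g$ in $L^1$, and $|m|\le1$.

*Step 1: A kernel that holds a basic pattern.* Let $v_0=1$ on $(0,1)\cup(4,11)$ and $v_0=-1$ elsewhere. This pattern has zero mean. Its edges $(\theta_1,\dots,\theta_4)=(0,1,4,11)$ have orientations $s_j=(-1)^{j+1}$, and their twelve differences are distinct modulo 16.

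*Window $j$* and *zone $j$* are the intervals around $\theta_j$ of radius $1/12$ and $1/3$, with local coordinate $\vartheta=\theta-\theta_j$. We call $m$ *framed* if $|m|\le1$ and $m=v_0$ outside the windows. The displacement of edge $j$ is

$$p_j(m)=\frac{s_j}2\int_{-1/12}^{1/12}(v_0-m)(\theta_j+\vartheta)\,d\vartheta.$$

Define the zero-mean kernel

$$g_{\rm A}=6\cdot\mathbf 1\{\tfrac16\le|\theta|\le\tfrac14\}-\tfrac38\cdot\mathbf 1\{\operatorname{dist}(\theta,\mathbb Z)>\tfrac5{12}\}.$$

For framed $m$,

$$g_{\rm A}*m=0\ \text{in the windows},\qquad v_0\cdot(g_{\rm A}*m)\ge\begin{cases}0&\text{in the zones},\\ 1/2&\text{elsewhere}.\end{cases} \tag{8}$$

To see this, note that the first part of $g_{\rm A}$ averages $m$ over two intervals. In a window they carry opposite constant values. Outside the windows at least one carries the value $v_0(\theta)$, and outside the zones both do. The second part is 1-periodic and hence annihilates $v_0$. Its convolution with $m-v_0$ vanishes in the zones and is at most $\frac38\cdot\frac43=\frac12$ in modulus.

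*Step 2: Kernels that connect two edges.* Let $\psi$ be continuous and piecewise linear on $[-\frac5{12},\frac5{12}]$, and extend it linearly so that it vanishes outside $(-\frac12,\frac12)$. For $i\ne j$, put $g_{ij}[\psi]=\frac{s_j}2\psi'(\cdot-\theta_i+\theta_j)$. This kernel has zero mean.

Let $m$ be framed. Since $v_0'=2\sum s_j\delta_{\theta_j}$ and the edge differences are distinct integers modulo 16, $g_{ij}[\psi]*m$ vanishes in all zones except zone $i$. There it equals

$$\psi(\vartheta)-\frac{s_j}2\int_{-1/12}^{1/12}\psi'(\vartheta-\vartheta')\,(v_0-m)(\theta_j+\vartheta')\,d\vartheta'. \tag{9}$$

For $\psi=\mathrm{id}$ this is $\vartheta-p_j(m)$. The kernel $g_{\rm C}=g_{12}[\mathrm{id}]-g_{21}[\mathrm{id}]$ thus ties edges 1 and 2 to each other. They will serve as the clock.

*Step 3: The network.* In window 3 we place *slots* $I_i=[\vartheta_i-\varpi,\vartheta_i+\varpi]$, $0\le i\le n$, where

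$$\vartheta_i=\frac{2ni^2+i}{90n^3},\qquad \varpi=\frac1{400n^3}.$$

They lie in $(-\frac1{24},\frac1{24})$. For $i>j$, the integer $2n(i^2-j^2)+(i-j)$ determines $i-j$ and then $i+j$. Hence the sets $I_i-I_j$, $i\neq j$, are disjoint from each other and from $[-2\varpi,2\varpi]$.

For $j\ge1$ and $i\neq j$, define $g_{\rm J}$ on $I_i-I_j$ as $\frac l4w_i^\top f_j$ if $i\ge1$, and as $\frac l4\Lambda h_j$ if $i=0$. On $(\frac5{12},\frac12)$ let it be the constant that makes its mean zero, and let it vanish elsewhere. Put

$$\Gamma(\vartheta)=(g_{\rm J}*v_0)(\theta_3+\vartheta),\qquad \psi_0(\vartheta)=l\operatorname{sign}(\vartheta)\min_i|\vartheta-\vartheta_i|-o(\vartheta),$$

where $o(\cdot)$ is a bounded piecewise linear interpolant equal to $0$ on $I_0$ and to $o_i$ on $I_i$. With $\Lambda'=8l/\Lambda$, set

$$g_1=g_{\rm J}+g_{31}[\psi_0-\Gamma]-L(1-\Lambda')g_{41}[\mathrm{id}]-L\Lambda'g_{43}[\mathrm{id}],\qquad g=M^2g_{\rm A}+Mg_{\rm C}+g_1.$$

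The total variation of $g_1$ is polynomial and independent of $M$. From a pattern $m$ we read off

$$n_i(m)=\frac l4\int_{I_i}(v_0-m),\quad \zeta(m)=\sum_{i\ge1}f_in_i(m),\quad q_1(m)=\sum_{i\ge1}h_in_i(m),\quad q_2(m)=\frac l\Lambda p_3(m).$$

*Step 4: The moving frame.* Let $C_0=4+4\max N_i$, with the maximum taken over $i$ and $|\zeta|,|\iota|\le R$. We call a framed pattern $m$ *regular* if:

- $m=v_0$ except within $M^{-1/2}$ of $\theta_1$ and $\theta_2$, in the slots, and within $1/24$ of $\theta_4$;
- $\int_{I_i}|v_0-m|\le C_0/l$ for $i\ge1$, and $\int_{I_0}|v_0-m|\le\Lambda/l$;
- $|q_1(m)|\le1/198$ and $|q_2(m)|\le1/196$.

Averages of regular patterns are regular. We obtain $m_0$ from $v_0$ by reversing the sign on a subinterval of each $I_i$, $i\ge1$, so that $n_i(m_0)=N_i(\zeta_0,0)$. This pattern is regular.

The errors may make the whole pattern drift without bound. We follow the drift by solving

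$$\dot\phi=\tfrac12(p_1+p_2)(\tilde V),\qquad \tilde V(t,\theta)=V(t,\theta+\phi(t)),\qquad \phi(0)=0.$$

The right-hand side is Lipschitz in $\phi$. For $t<0$ put $V=m_0$ and $\phi=0$. Define

$$\tilde m(t)=\int_{-\infty}^te^{t'-t}\tilde V(t')\,dt',\qquad \Delta_j(t)=\int_{-\infty}^te^{t'-t}\big(p_j(\tilde V(t'))+\phi(t')-\phi(t)\big)dt'$$

for $j=1,2$. Then $\dot\Delta_j=p_j(\tilde V)-\Delta_j-\dot\phi$. It follows that $\Delta:=\Delta_1=-\Delta_2$ and

$$\dot\Delta=\tfrac12(p_1-p_2)(\tilde V)-\Delta,\qquad\Delta(0)=0. \tag{10}$$

Suppose that $\tilde V(t')$ is regular for all $t'<t$ and that $|\zeta(\tilde m)|<R$ up to time $t$. Then $\tilde m(t)$ is regular and $|\dot\phi|\le M^{-1/2}$ up to time $t$.

The pattern $m(t,\cdot+\phi(t))$ is the exponential average of the patterns $\tilde V(t',\cdot+\phi(t)-\phi(t'))$. Those with $t-t'\le\sqrt M/24$ are framed, with displacements $p_j(\tilde V(t'))+\phi(t')-\phi(t)$. The others have total weight $e^{-\sqrt M/24}$. Omitting the shifts changes the convolution with $g_1$ by at most $M^{-1/2}$ times the total variation of $g_1$. In the moving frame, the argument of $\operatorname{Sign}$ in (6) is therefore

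$$S=M^2S_{\rm A}+MS_{\rm C}+g_1*\tilde m+\iota+O(\mu^{-2}). \tag{11}$$

Here $S_{\rm A}$ has the properties (8). The function $S_{\rm C}=O(1)$ equals $\vartheta+\Delta$ in zone 1, equals $-(\vartheta-\Delta)$ in zone 2, and vanishes in zones 3 and 4.

*Step 5: Regularity persists.* Outside the zones, $M^2S_{\rm A}$ dominates, so $\tilde V=v_0$. Inside the zones, this term vanishes in the windows and otherwise only reinforces the sign of $v_0$.

*Zones 1 and 2.* With $P=\|g_1\|_1+R+1$, equation (11) shows that $\tilde V=v_0$ for $|\vartheta|>|\Delta|+P/M$, and that

$$|p_1(\tilde V)+\Delta|\le P/M,\qquad |p_2(\tilde V)-\Delta|\le P/M.$$

These bounds hold at all earlier times as well. By (10), $|\dot\Delta+2\Delta|\le P/M$, so $|\Delta|\le P/M$. Hence $\tilde V=v_0$ for $|\vartheta|>M^{-1/2}$.

*Zone 3.* By (9),

$$g_1*\tilde m=\psi_0(\vartheta)-\int_{\cup I_j}g_{\rm J}(\vartheta-\vartheta')(v_0-\tilde m)(\theta_3+\vartheta')\,d\vartheta'+O(\mu^{-2}).$$

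The integral is $O(\Lambda^2)$. Outside the slots, the leading term of $\psi_0$ has the sign of $v_0$ and modulus at least $l\varpi$, so $\tilde V=v_0$ there.

Write $\zeta,q_1,q_2$ for the values at $\tilde m$. On $I_i$, $i\ge1$, the integral equals $w_i^\top\zeta-w_i^\top f_i\,n_i(\tilde m)$, and the last term is $O(\mu^{-2})$. Thus

$$S=l|\vartheta-\vartheta_i|-(w_i^\top\zeta+o_i-\iota)+O(\mu^{-2})\ \text{ on }I_i,\qquad S=l\vartheta-\Lambda q_1+O(1)\ \text{ on }I_0.$$

Measuring the sets where $S<0$ and $S\le0$ gives

$$n_i(\tilde V)=N_i(\zeta,\iota)+O(\mu^{-2}),\qquad q_2(\tilde V)=q_1+O(n/\Lambda). \tag{12}$$

In particular, $q_1(\tilde V)=\Theta(\zeta,\iota)+O(\mu^{-2})$. The second and third regularity conditions follow.

*Zone 4.* Here $g_1*\tilde m=-L(\vartheta-8q_2)+O(\|g_{\rm J}\|_1+1)$. Since $8/196<1/24$, we get $\tilde V=v_0$ for $|\vartheta|>1/24$, and

$$p_4(\tilde V)=8q_2+O(\mu^{-2}). \tag{13}$$

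So $\tilde V(t)$ is regular. Since $g*m$ and $\phi$ are continuous, (11) remains valid for a short time after $t$, with only $\iota$ and the error term changed. Regularity therefore extends beyond $t$, and it holds as long as $|\zeta|<R$.

*Step 6: The reduced dynamics.* From $\partial_t\tilde m=\tilde V-\tilde m$ and (12) we obtain, up to $O(\mu^{-2})$,

$$\dot\zeta=\Psi-\zeta,\qquad \dot q_1=\Theta-q_1,\qquad \dot q_2=q_1-q_2.$$

By (13), $\bar V=-\frac18\sum s_jp_j(\tilde V)=q_2+O(\mu^{-2})$. This gives (7) with $q=q_1+q_2$. ∎

## IV. Dynamic Sliding Manifold

We now realize (6) in the loop (1)–(3). Choose a row vector $k_0$ such that $A_0=A+bk_0$ is Hurwitz, and let

$$y=c\dot x-cA_0x=u+d-k_0x,\qquad\text{so that}\qquad \dot x=A_0x+by.$$

The signal $y$ is the derivative of an integral sliding variable [21].

Take $g$ from Lemma 1 and write $g(\theta)=\frac1{16}\sum_k\hat g_ke^{\mathrm i\pi k\theta/8}$. Sums over $k$ include only indices with $\hat g_k\ne0$, so $k=0$ does not occur. Let $1/\beta,\nu,\omega,\Omega,Z$ be successively large powers of $\mu$, and let $a$ be sufficiently large in terms of all of them. Put $\omega_k=\pi k\omega/8$, and choose $\gamma_k=\bar\gamma_{-k}$ with $\gamma_k^4=-\varsigma\hat g_k/|\hat g_k|$ and $|\arg\gamma_k|\le\pi/4$. Define the real filters

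$$Q_1=(1+\beta s\Pi)^r,\qquad \Pi=\frac1{(1+s/\Omega)^2},\qquad Q_2=\Big(1+\sum_k\frac{(\gamma_k-1)\nu}{s-\mathrm i\omega_k+\nu}\Big)^4,$$

$$Q_3=1+\sum_k\frac{|\hat g_k|}{K\beta^r}E_k,\qquad E_k=\frac\mu{s-\mathrm i\omega_k+\mu}.$$

The filter $Q_1$ exposes the relay signal, $Q_2$ sets the phases, and $Q_3$ is a bank of resonators. We connect minimal realizations in series and, for a fixed $\lambda>0$, set

$$\dot\sigma=-a\sigma+y_0,\qquad y_0=Q_3Q_2Q_1y+p,\qquad \dot p=-\lambda p. \tag{14}$$

This system has the form $\dot\chi=F\chi+G_0y$, $\sigma=H\chi$, and $HG_0=1$ because $Q_j(\infty)=1$. The substitution $z=\chi-G_0cx$ turns it into (2) with $G=FG_0c-G_0cA_0$. No derivative of $x$ is measured.

Given $m_0$, we start $Q_1$ and $Q_2$ at zero. We start $Q_3$ so that its free response is $Ze^{-\mu t}(g*m_0)(\omega t)$, and we set $p(0)=\lambda$ and $a\sigma(0)=\lambda+Z(g*m_0)(0)$. Thus $z(0)$ depends only on $x(0)$ and $m_0$.

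### A. Stability Constraints

All poles in (14) are stable, so $F$ is Hurwitz. The filters also have no zeros with $\operatorname{Re}s\ge0$:

- The zeros of $Q_1$ are those of $(1+s/\Omega)^2+\beta s$, a quadratic with positive coefficients.
- For $\operatorname{Re}s\ge0$, every term of the sum in $Q_2$ has modulus at most $2\sin(\pi/8)<0.8$, and all but one are $O(\nu/\omega)$. So the sum has modulus less than one.
- For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}Q_3\ge1$.

In ideal sliding, $y_0=0$. The filter states then follow the stable inverse filters, driven by the decaying signal $p$. Hence they and $y$ decay exponentially, and so does $x$. The DSM is admissible.

### B. Chattering Analysis

For a solution of (1)–(3), let $V(t,\theta)=v(t')$, where $t'\in[t,t+16/\omega)$ is the time with $\omega t'=\theta$ modulo 16. Define $\rho$ and $m$ by

$$\rho=\kappa+(Z-\kappa)e^{-\mu t},\qquad \rho m=Ze^{-\mu t}m_0+\kappa\int_0^t\mu e^{-\mu(t-t')}V(t')\,dt'.$$

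Then $\partial_tm=(\mu\kappa/\rho)(V-m)$.

**Lemma 2.** *Let Assumption 1 hold, fix $K,R_0,\lambda$, and let $\mu$ be large. If $|(x,\xi)|\le R_0$ on $[0,t_1]$, then on this interval*

$$|\sigma|\le1/\mu,\qquad |\dot\sigma|\le|y(0)|e^{-\mu t}+1/\mu. \tag{15}$$

*Moreover, on $[0,t_1-16/\omega]$ the pair $(V,m)$ solves (6) in the time variable $\int_0^t\mu\kappa/\rho$, with $\iota=(y+p)/\rho$ and $|e|\le\mu^{-2}$.*

*Proof.* Since $r\ge2$, both $y$ and $\dot y$ are $O(1)$. Hence $|y_0|,|\dot y_0|\le C_1$ with $C_1$ independent of $a$. As $\dot\sigma(0)=y(0)$, equation (14) gives

$$|\dot\sigma|\le|y(0)|e^{-at}+C_1/a.$$

Together with $a\sigma=y_0-\dot\sigma$, this proves (15).

By (4), $u_{\rm a}=O(1)$. So $y,\dots,y^{(r-1)}$ are bounded and Lipschitz, and

$$y^{(r)}=-\varsigma\kappa(Kv+\dot\sigma)+\ell.$$

Here $\ell$ is linear in $x,\xi,d,\dots,d^{(r)}$, so it is also bounded and Lipschitz. All these constants are $O(1)$.

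Call a signal a *transient* if it is bounded by $C_2e^{-\mu t}$, where $C_2$ is polynomial and independent of $Z$ and $a$. We write $\simeq$ for equality up to a transient and $O(\mu^{-3})$.

Expand $Q_1=\sum_j\binom rj\beta^j\Pi^js^j$, and set

$$y_{\rm s}=\sum_{j<r}\binom rj\beta^j\Pi^jy^{(j)}+\beta^r\Pi^r\ell,$$

with the inputs extended as constants to $t<0$. Then $y_{\rm s}=y+O(\beta)$, and its Lipschitz constant is $O(1)$.

The terms of $Q_1y$ caused by initial values and by this extension are bounded by a polynomial times $e^{-\Omega t/2}$. The slowest poles of $Q_3Q_2$ are simple, with real part $-\mu$. So these terms produce transients, and so does the exponential part of $\dot\sigma$. With zero initial filter states on the right-hand side, we obtain

$$a\sigma\simeq Q_3Q_2y_{\rm s}-\varsigma\kappa K\beta^rQ_3Q_2\Pi^rv+p+Ze^{-\mu t}(g*m_0)(\omega t). \tag{16}$$

*The first term of (16).* Every summand of $Q_3Q_2-1$ contains a factor $1/(s-\mathrm i\omega_k+\mu)$ or $1/(s-\mathrm i\omega_k+\nu)$. By integration by parts, such a factor maps $y_{\rm s}$ to $O(1/\omega)$. The number of summands and the $L^\infty$ gains of the remaining factors have polynomial bounds independent of $\omega$. Hence $Q_3Q_2y_{\rm s}\simeq y$.

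*The second term of (16).* The gain of $Q_2\Pi^r$ has a polynomial bound that depends only on the degree of $g$. The summand $1$ of $Q_3$ therefore contributes $O(\mu^{-3})$, by the choice of $\beta$. The other summands contribute $-\varsigma\kappa\sum_k|\hat g_k|E_kQ_2\Pi^rv$.

For a filter $W$ whose impulse response is a measure $w$, the $L^\infty$ gain satisfies

$$\|E_kW-W(\mathrm i\omega_k)E_k\|\le2\mu\int_0^\infty t\,|w|(dt).$$

This holds because a shift by $t'$ changes $\mu e^{-\mu t}\mathbf 1_{t\ge0}$ by at most $2\mu t'$ in $L^1$. Take $W=Q_2\Pi^r$. Up to polynomial factors that depend only on the degree of $g$, the right-hand side is $O(\mu/\nu)$, and $W(\mathrm i\omega_k)=\gamma_k^4+O(\nu/\omega+\omega/\Omega)$. So the second term of (16) equals, up to $O(\mu^{-3})$,

$$\kappa\sum_k\hat g_kE_kv=16\kappa\int_0^t\mu e^{-\mu(t-t')}g(\omega t-\omega t')v(t')\,dt'. \tag{17}$$

*Passage to the circle.* By the definition of $V$,

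$$(g*V(t))(\theta)=\omega\int_t^{t+16/\omega}g(\theta-\omega t')v(t')\,dt'.$$

By Fubini's theorem, the sum of (17) and the last term of (16) differs from $\rho\,(g*m(t))(\omega t)$ by $O(\mu\|g\|_\infty/\omega)$. Therefore

$$a\sigma(t)\simeq\rho(t)\,(g*m(t))(\omega t)+y(t)+p(t).$$

Divide by $\rho\ge\max\{\kappa,Ze^{-\mu t}\}$. By the choice of $Z$, the whole error becomes $O(\mu^{-3})$.

Finally, evaluate this relation at the time $t'$ that defines $V(t,\theta)$. Since $|\partial_tm|\le2\mu$ and $\dot\iota=O(\mu)$, replacing $m(t'),\iota(t')$ by $m(t),\iota(t)$ costs another $O(\mu^{-3})$. ∎

Lemma 2 supplies the input $y$ with the unknown factor $1/\rho\approx1/\kappa$. In the main result we use the pulse $p=\lambda e^{-\lambda t}$ to measure this factor.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K>200U$, $T\ge T_0$ and $\varepsilon>0$. Then there are an admissible DSM and an initialization $z(0)=z_0(x_0,\eta_0)$ with the following property.*

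*Take any actuator in $\mathcal A$, any $d\in\mathcal D$, any $(x_0,\xi_0,\eta_0)\in\mathcal X$, and any Filippov solution of (1)–(3) starting at $(x_0,\xi_0,z_0)$. Then there are reference solutions $X^j=(x^j,\xi^j,\eta^j)$, $j\ge0$, for the same actuator and disturbance, such that*

$$X^0(0)=(x_0,\xi_0,\eta_0),\qquad X^j(jT)\in\mathcal X,\qquad |X^{j+1}-X^j|\le\varepsilon\ \text{ at }t=(j+1)T,$$

$$|(x,\xi)-(x^j,\xi^j)|\le\varepsilon\quad\text{on }[jT,(j+2)T].$$

*In particular,*

$$|x(t)|\le\alpha(T)+\varepsilon\qquad\text{for all }t\ge T. \tag{18}$$

*Furthermore, $|\sigma|\le\varepsilon$ for $t\ge0$, and $|u_{\rm a}|\le K+|u+d|+\varepsilon$ for $t\ge\varepsilon$.*

*Proof.* Let $R_0-1$ bound the reference solutions from $\mathcal X$, and let $Y$ bound $|y|$ whenever $|(x,\xi)|\le R_0$. In terms of $y$, the controller (5) reads

$$\dot\eta=\varphi(\eta,x,y),\qquad u_{\rm a}=y+k_0x-K\bar v(\eta,x,y).$$

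Without changing these solutions, we may take $\varphi$ and $\bar v$ globally Lipschitz, with $|\bar v|\le U/K<1/200$.

*Step 1: Choice of the network.* Let $\delta$ be small and $\lambda=\delta^{-2}$. The vector $\zeta=(\zeta_1,\zeta_2,\zeta_3,\zeta_4)$ consists of the controller state, an estimate of $x$, a timer and an estimate of $1/\kappa$. Put $\zeta_0=(\eta_0,x_0,1,0)$ and

$$f(\zeta,\iota)=\big(\varphi(\zeta_1,\zeta_2,\hat y),\ \ A_0\zeta_2+b\hat y,\ \ -\lambda\zeta_3,\ \ 2\zeta_3\iota-\sin(\zeta_4/\delta)\big),$$

where $\hat y$ is $\iota/\max\{\zeta_4,1/\kappa_+\}$ clipped to $[-Y,Y]$. Let $R=2R_0+3+(Y+\lambda+1)/\kappa_-$.

The linear combinations of the functions $(w^\top\zeta+o-\iota)_+$ are dense in the continuous functions on $|\zeta|,|\iota|\le R$. Indeed, their closure contains every continuous function of $w^\top\zeta-\iota$. It thus contains all sinusoids with nonzero frequency in $\iota$, and by continuity all sinusoids. The Stone–Weierstrass theorem gives the claim.

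Approximate $f$ and $\bar v(\zeta_1,\zeta_2,\hat y)$ within $\delta^5$ by such combinations $f_{\rm N}$ and $\Theta$. For small $\delta$ we have $|\Theta|\le1/200$. Each coordinate $\zeta^{(i)}$ equals $(\zeta^{(i)}+2R-\iota)_+-(2R-\iota)_+$ on this domain. Hence $\Psi=\zeta+f_{\rm N}/\mu$ and $\Theta$ form a network as required in Lemma 1. We use the resulting $g$ and $m_0$ in (14).

*Step 2: Return to real time.* Let $t_1\le\infty$ be the first time at which $|(x,\xi)|=R_0$. The following estimates hold on $[0,t_1-16/\omega]$ as long as $|\zeta|<R$. By Lemmas 1 and 2, for fixed $\delta$,

$$\dot\zeta=\frac\kappa\rho\Big(f_{\rm N}\Big(\zeta,\frac{y+p}\rho\Big)+O(1/\mu)\Big),\qquad \zeta(0)=\zeta_0+O(1/\mu).$$

We have $0\le\rho-\kappa\le1/\mu$ for $t\ge t_\mu=\ln(\mu Z)/\mu$. Since $Z$ is polynomial, $t_\mu\to0$ as $\mu\to\infty$. This is the reason for tracking polynomial bounds.

For $t\ge t_\mu$, the second relation in (7) becomes $\bar V=\Theta-\dot q/\mu+O(1/\mu)$. Also, $\bar V(t)$ is the mean of $v$ over $[t,t+16/\omega)$, so the integrals of $\bar V$ and $v$ over any interval differ by $O(1/\omega)$.

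We can therefore fix $\mu$, in terms of $\delta$, so that $1/\mu\le\delta^4$, $t_\mu\le\delta^4$ and

$$|\zeta-\zeta_0|\le\delta^4\ \text{ for }t\le t_\mu,\qquad \Big|\dot\zeta-f\Big(\zeta,\frac{y+p}\kappa\Big)\Big|\le\delta^4\ \text{ for }t\ge t_\mu, \tag{19}$$

$$\Big|\int_I\big(v-\bar v(\zeta_1,\zeta_2,\hat y)\big)dt\Big|\le\delta\quad\text{for intervals }I\text{ of length at most }2T. \tag{20}$$

Here and below, $\hat y$ is evaluated at $\iota=(y+p)/\kappa$. From now on, implied constants are independent of $\delta$.

*Step 3: Measurement of the actuator gain.* By (19), $\zeta_3=e^{-\lambda t}+O(\delta^2)$. Since $\int_0^\infty p\,dt=1$, it follows that

$$\zeta_4(\delta)=\frac1\kappa\int_0^\delta2\lambda e^{-2\lambda t}dt+O(\delta)=\frac1\kappa+O(\delta).$$

For $t\ge\delta$ we have $p=O(\delta)$ and $|\dot\zeta_4+\sin(\zeta_4/\delta)|\le1/2$. So $\zeta_4$ cannot pass upward through a point where the sine is $1$, or downward through one where it is $-1$. It stays within $2\pi\delta$ of $\zeta_4(\delta)$.

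Consequently $\hat y=y+O(\delta)$ for $t\ge\delta$, while $|\hat y-y|\le2Y$ before. Since $A_0$ is Hurwitz, $\zeta_2=x+O(\delta)$ at all times.

*Step 4: Comparison.* By (4), (15), (19) and (20), the function $X=(x,\xi,\zeta_1)$ satisfies the integral equation of the reference loop up to $O(\delta)$ on every interval of length at most $2T$. Let $X^0$ start at $(x_0,\xi_0,\eta_0)$, and for $j\ge1$ let $X^j(jT)=X(jT)$. Gronwall's inequality gives

$$|X-X^j|=O(\delta)\quad\text{on }[jT,(j+2)T],$$

uniformly in $j$.

If $X^j(jT)\in\mathcal X$, then $X^j((j+1)T)\in\mathcal X'$, and so $X((j+1)T)\in\mathcal X$ for small $\delta$. By induction, all $X^j$ start in $\mathcal X$. Thus $|X|\le R_0-\frac12$ and $|\zeta|\le R-1$, so $|\zeta|$ never reaches $R$.

The speed of $(x,\xi)$ is $O(1)$ on $[0,t_1]$, so its norm cannot grow by $\frac12$ within the time $16/\omega$. Hence $t_1=\infty$. All claims now follow for small $\delta$, the last two from (4) and (15). ∎

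**Remark 1.** The stable ideal sliding dynamics do not govern the motion. The controller state is stored in the widths of short pulses of $v$, and the control acts through the position of one edge. The bound on $\sigma$ is only a matter of scaling by $a$. The content of the theorem lies in the bounds on $x$ and $\xi$.

**Remark 2.** The gain $K$ is independent of $\varepsilon$, but the order, the switching frequency and the initial state of the DSM are not. Measurement noise and dead time are not covered. We have not optimized the constant 200.

The accuracy bound extends to discontinuous controllers, such as those of higher-order SMC.

**Corollary 1.** *Let Assumption 1 hold. Let the right-hand side of (5), written as a function of $(\eta,x,y)$, be only measurable and locally bounded, and replace it by its Filippov regularization. Suppose that Assumption 2 holds for all solutions of the resulting inclusion, with $U$ bounding $|u_{\rm a}-u-d|$ for all values of the regularization along them. Then, for $K>200U$, $T\ge T_0$ and $\varepsilon>0$, a suitably initialized admissible DSM achieves (18).*

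*Proof.* Mollify the controller. The sets $\mathcal X$ and $\mathcal A$ are compact, and so is $\mathcal D$ under locally uniform convergence. As the mollification radius tends to zero, the solutions on $[0,2T]$ therefore approach the solution set of the inclusion uniformly. This follows from the Arzelà–Ascoli theorem and the fact that uniform limits of approximate solutions of an upper semicontinuous inclusion with compact convex values are solutions [20, §§7–8].

For a small radius and $t\in[T,2T]$, the mollified solutions thus lie in a fixed compact subset of $\operatorname{int}\mathcal X$ and satisfy $|x|\le\alpha(T)+\varepsilon/2$. By upper semicontinuity, $U$ increases arbitrarily little. Restarting at $T,2T,\dots$ extends these bounds to all later times. Now apply Theorem 1 with $\varepsilon/2$. ∎

For linear reference controllers, a single reference solution is followed forever.

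**Corollary 2.** *Let Assumption 1 hold, and let a linear controller (5) stabilize (1) exponentially for every actuator in $\mathcal A$. There is $c_0>0$, depending only on the plant, $\mathcal A$ and this controller, with the following property. For all $K,\varepsilon>0$ with $D_0\le c_0K$, one suitably initialized admissible DSM keeps $(x,\xi)$ within $\varepsilon$ of the reference solution for all $t\ge0$, whenever $|X(0)|\le c_0K$.*

*Proof.* By compactness, $|X(t)|\le C(e^{-\gamma t}|X(0)|+\|d\|_\infty)$ with uniform $C\ge1$ and $\gamma>0$. The ball of radius $4Cc_0K$ then satisfies Assumption 2 with $U=O(c_0K)$, so $K>200U$ for small $c_0$.

Apply Theorem 1 with $Ce^{-\gamma T}\le\frac12$. By induction, $|X^j(jT)-X^0(jT)|\le2\varepsilon$. The total error is at most $(2C+1)\varepsilon$, and $\varepsilon$ is arbitrary. ∎

The initialization cannot in general be replaced by a start at rest.

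**Proposition 1.** *Let $\dot x=u$ be scalar, and let $A_{\rm a}$ be Hurwitz. Suppose that the actuator transfer function $G_{\rm a}$ has a real zero $s_0>0$. For every admissible DSM and every $t_1>0$, there is a Filippov solution with $x(0)=0$, $z(0)=0$ and $|\xi(0)|=O(e^{-s_0t_1})$ such that*

$$\sup_{t\ge t_1}|x(t)|\ge K|G_{\rm a}'(s_0)|.$$

*Proof.* On $[0,t_1]$, take $x=0$, $z=0$, $u_{\rm a}=Ke^{s_0(t-t_1)}$ and $\xi=(s_0I-A_{\rm a})^{-1}b_{\rm a}u_{\rm a}$. Then $u=0$, $\sigma=0$ and $|v|\le1$, so this is a solution. Continue it arbitrarily.

We may assume that $x$ is bounded. Then so are $z$, $u_{\rm a}$ and $\xi$. The variable $\Xi=c_{\rm a}(s_0I-A_{\rm a})^{-1}\xi$ obeys $\dot\Xi=s_0\Xi-\dot x$, with $\Xi(t_1)=-KG_{\rm a}'(s_0)$. Its boundedness forces

$$\Xi(t_1)=s_0\int_0^\infty e^{-s_0t}x(t_1+t)\,dt,$$

which gives the bound. ∎

## V. Example

Consider the integrator $\dot x=u+d$. Let $\mathcal A$ satisfy Assumption 1 and consist of stable actuators with unit static gain. The reference controller $u_{\rm a}=-\gamma x$ moves the eigenvalue at zero to $-\gamma+O(\gamma^2)$, so it stabilizes the whole family for small $\gamma>0$.

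For $d=0$ and any $K,\varepsilon>0$, Corollary 2 gives a DSM with

$$|x(t)|\le Ce^{-\gamma't}|(x_0,\xi_0)|+\varepsilon\qquad\text{whenever }|(x_0,\xi_0)|\le c_0K. \tag{21}$$

The positive constants $C,\gamma',c_0$ do not depend on $\varepsilon$. So the chattering amplitude can be made arbitrarily small without slowing the transient.

Two specific families, with an unknown $\tau\in[0.01,0.1]$, are

$$G_1(s)=\frac1{(1+\tau s)^2},\qquad G_2(s)=\frac{1-\tau s}{(1+\tau s)^3}.$$

The Hurwitz conditions are $\gamma\tau<2$ and $8-16\gamma\tau-(\gamma\tau)^2>0$, respectively. The value $\gamma=4$ meets both.

The family $G_1$ is the actuator of [9], for which harmonic balance gives the amplitude $2K\tau/\pi$ with the static manifold. Here one DSM achieves (21) for the whole interval of time constants.

The family $G_2$ is non-minimum-phase. By Proposition 1, every admissible DSM started at $x(0)=0$, $z(0)=0$ allows arbitrarily late excursions with $\sup|x|\ge K\tau/8$, from arbitrarily small actuator states. The DSM of Theorem 1, which starts with its switching pattern already running, nevertheless achieves (21).

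## VI. Conclusion

We proved that a stable linear DSM with a pure sign function can approximate any nonlinear dynamic controller satisfying Assumption 2, through an uncertain actuator with known relative degree and gain sign. The result requires smooth disturbances, a sufficiently large switching gain and a suitable initialization. Under these conditions, smoothing the switching law, adapting its gain or raising the order of the sliding mode cannot give a better worst-case accuracy than the infimum attainable by shaping the manifold. Any limitation specific to DSMs must therefore involve further constraints, such as order, switching frequency, noise, initialization or control effort. It remains open whether the condition $K>200U$ can be relaxed to $K>U$, and how small the order can be for a given tolerance.
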